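\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\begin{frontmatter}

\title{Security Index from Noise-Free Data: Short Experiments and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The security index of an actuator or sensor is the size of the smallest perfectly undetectable attack that uses it.
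For a minimal linear plant with $n$ states, $m$ actuators and $p$ sensors, the known data-driven characterization needs about $3mn$ noise-free samples, and identification also needs order $mn$ in the worst case.
We define a new data-driven index and show that it equals the model-based index under a weaker condition on the data.
A multisine experiment with random frequencies and $O(mn^{1-1/s}+sn)$ noise-free samples then determines, for every plant and with probability one, which indices are at most $s$ and what their values are.
For $s=\min\{m,p\}$ it determines all indices.
For $n\ge 2m$ and $2\le s\le\min\{m,p\}$, this length is optimal up to an absolute constant among offline experiments that succeed with probability one, and up to a factor of order $s$ among online ones.
\end{abstract}

\begin{keyword}
Security index, data-driven method, experiment design, sample complexity, linear systems
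\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{section:introduction}

An operator who can protect only some of the actuators and sensors of a plant needs to know which of them are easiest to misuse.
The \textit{security index} of a component measures this by the number of components that an adversary must control to attack it unnoticed.
The notion comes from state estimation in power networks \citep{Sandberg2010}.
We study its version for dynamical systems and perfectly undetectable attacks \citep{Milosevic2020,Gracy2021}, denoted by $\delta(i)$ for component $i$.

\citet{Shinohara2025} showed that $\delta(i)$ can be obtained from input/output (I/O) data.
For a plant with $n$ states, $m$ actuators and $p$ sensors, they defined an index $\rho(i)$ through Hankel matrices of depth $2L$.
Their Theorem~1 states that $\rho(i)=\delta(i)$ if $L\ge n$ and the input is persistently exciting of order $n+2L$.
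This takes at least $3n(m+1)-1$ samples.
Fewer samples suffice if the plant is identified first.
The data that permit identification were characterized by \citet{CamlibelRapisarda2024}, and the shortest experiment producing them has $L^a+(L^a+1)m+n$ samples, where $L^a$ is an effective upper bound on the lag \citep{Camlibel2024}.
In the worst case this is still of order $mn$.
The indices, however, are only a list of integers, which leads us to ask:
\textit{How many samples does the security index itself require?}

For minimal plants and noise-free data, our contributions are the following.
\begin{enumerate}
\item We define a data-driven index $\hat\delta(i)$ and give a condition under which it equals $\delta(i)$ (Theorem~\ref{theorem:equivalence}). The condition follows from the hypothesis of \citet{Shinohara2025}, and it can hold for data that do not identify the plant.
\item We construct a randomized offline experiment with at most $22mn^{1-1/s}+4sn$ samples that finds, with probability one, all indices not exceeding $s$. For $s=\min\{m,p\}$ it finds all indices. An online version needs only a bound $L$ on the lag and uses at most $22mL^{1-1/s}+4sL+n$ samples (Theorem~\ref{theorem:short}).
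\item For $n\ge2m$ and $2\le s\le\min\{m,p\}$, we prove that every offline method with this guarantee needs $(mn^{1-1/s}+sn)/32$ samples. Online design can save at most a factor of order $s$, and a deterministic method that is correct for every plant needs $n(m/s-1)/4$ samples (Theorem~\ref{theorem:lower}).
\end{enumerate}
For example, with two sensors and $n\ge2m\ge4$, finding all indices with probability one takes $\Theta(m\sqrt n+n)$ samples, whereas identification takes more than $mn/2$.

Several of our tools are known.
Transfer function values have been extracted from Hankel matrices by \citet{Burohman2020}, \citet{Ackermann2023} and \citet{Markovsky2024}.
Testing an identity at a random point is a standard technique \citep{Schwartz1980}.
Assigning different frequencies to different inputs is common in multisine design \citep{Rivera2009}, and our online stopping rule follows the rank-increase principle of \citet{vanWaarde2022}.
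\citet{Kang2022} studied minimum input design for other system properties with state measurements.
To our knowledge, the allocation of frequencies to overlapping sets of actuators for security analysis, the resulting exponent $1-1/s$, and the matching lower bound are new.

Section~\ref{section:problem} describes the plant, the data and the model-based index.
Section~\ref{section:data-driven} introduces the new index, the equivalence condition and the short experiments.
Section~\ref{section:lower} proves the lower bounds, and Section~\ref{section:conclusion} concludes.

\subsubsection{Notation.}
We write $\col(\cdot)$ for vertical stacking, $e_j$ for the $j$th unit vector, and $\sigma(A)$ for the spectrum of $A$.
Images and kernels of constant matrices are taken over $\bC$.
For a signal $v$, let $v^{[i,j]}\triangleq\col(v(i),\ldots,v(j))$.
For a record of length $N$, the Hankel matrix $\cH_d(v)$ has columns $v^{[k,k+d-1]}$, $0\le k\le N-d$.
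The record is \textit{persistently exciting of order $d$} if $\cH_d(v)$ has full row rank.
The submatrix of $G$ with rows $I$ and columns $J$ is $G_{I,J}$.
We identify $\bC\cup\{\infty\}$ with the projective line $\bP^1$.

\section{Problem Formulation}
\label{section:problem}
This section recalls the setting of \citet{Shinohara2025} and the rank description of the model-based index.

\subsection{System Model and Data Representation}
The plant is
\begin{align}
\label{eq:system}
x(k+1)=Ax(k)+Bu(k),\quad y(k)=Cx(k),
\end{align}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and $y(k)\in\R^p$.
Its transfer matrix is $G(z)\triangleq C(zI_n-A)^{-1}B$.
Its \textit{lag} $\ell\le n$ is the least integer for which $\col(C,CA,\ldots,CA^{\ell-1})$ has rank $n$.

\begin{assumption}
\label{assumption:system}
The plant is controllable and observable, and $B$ has full column rank.
The matrices $A,B,C$ and the initial state are unknown.
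An integer $L\ge\ell$ and noise-free samples $w(k)\triangleq\col(u(k),y(k))$, $0\le k<N$, are available.
\end{assumption}

Put $\cH\triangleq\cH_{L+1}(w)$.
Every vector in $\im\cH$ is a complex I/O trajectory of length $L+1$.
If $u$ is persistently exciting of order $n+L+1$, then $\im\cH$ contains all such trajectories, by the fundamental lemma \citep{Willems2005}.

\subsection{Attack Model}
An attack $a=\col(u^a,y^a)$ adds $u^a(k)$ to the input and $y^a(k)$ to the output for $k\ge0$.

\begin{assumption}
\label{assumption:protected}
For a known $\nu\in\{0,\ldots,p\}$, the last $\nu$ entries of $y^a$ are identically zero.
\end{assumption}

The attackable components form the set $\I\triangleq\{1,\ldots,m+p-\nu\}$.
The actuators are $\M\triangleq\{1,\ldots,m\}$, and component $j>m$ is sensor $j-m$.
An attack is \textit{perfectly undetectable} if it leaves the measured output unchanged.
In terms of the formal series $a(z)\triangleq\sum_{k\ge0}a(k)z^{-k}$, this means
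\begin{align}
\label{eq:undetectable}
M(z)a(z)=0,\quad M(z)\triangleq\begin{bmatrix}G(z)&I_p\end{bmatrix}.
\end{align}

\subsection{Model-Based Security Index}
For $i\in\I$, the index $\delta(i)$ is the least number of nonzero component signals in a perfectly undetectable attack with $a_i\not\equiv0$.
Throughout, the minimum of the empty set is $+\infty$.

Call $\Gamma\subseteq\I$ \textit{independent} if the columns of $M(z)$ indexed by $\Gamma$ are linearly independent over $\R(z)$, and \textit{dependent} otherwise.
The following is a form of the normal rank criterion of \citet{Milosevic2020}.

\begin{lem}
\label{lemma:rank}
The index $\delta(i)$ is the least size of a dependent set $\Gamma\ni i$ such that $\Gamma\setminus\{i\}$ is independent.
\end{lem}
\begin{pf}
Ranks over $\R(z)$ and over the field of formal Laurent series in $z^{-1}$ agree.
Any Laurent solution of (\ref{eq:undetectable}) becomes causal after multiplication by a power of $z^{-1}$.
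Hence a perfectly undetectable attack supported in $\Gamma$ with $a_i\not\equiv0$ exists if and only if column $i$ lies in the span of the columns $\Gamma\setminus\{i\}$.
For a smallest such $\Gamma$, the latter columns are independent.
Conversely, if $\Gamma\setminus\{i\}$ is independent and $\Gamma$ is dependent, then column $i$ lies in their span. \qed
\end{pf}

Since small indices mark the vulnerable components, we also consider the task of finding only those.

\begin{definition}
An estimate $\hat\delta$ is \textit{exact at level $s$} if
\begin{align*}
\min\{\hat\delta(i),s+1\}=\min\{\delta(i),s+1\},\quad\forall i\in\I.
\end{align*}
\end{definition}

\section{Data-driven Security Index}
\label{section:data-driven}
The index $\rho(i)$ of \citet{Shinohara2025} searches the data for entire attack trajectories.
We instead use the data to rule attacks out, which can be done at one frequency for each set of components.

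\subsection{Definition}
For $\lambda\in\bC$, let $V(\lambda)\triangleq\col(I_{m+p},\lambda I_{m+p},\ldots,\lambda^LI_{m+p})$ and
\begin{align*}
\W(\lambda)\triangleq\{\xi\in\bC^{m+p}:V(\lambda)\xi\in\im\cH\}.
\end{align*}
This space contains the amplitudes of the exponential trajectories that the data span.
Fix a finite set $\Lambda\subset\bC$ of test points.

\begin{definition}
\label{definition:cleared}
A point $\lambda$ is \textit{admissible} if $\W(\lambda)$ contains no vector $\col(0,\eta)$ with $0\ne\eta\in\bC^p$.
A set $J\subseteq\M$ is \textit{excited at $\lambda$} if $\lambda$ is admissible and, for each $j\in J$, there is a (necessarily unique) vector $\eta_j(\lambda)$ with $\col(e_j,\eta_j(\lambda))\in\W(\lambda)$.
A set $\Gamma\subseteq\I$ is \textit{cleared} if, for some $\lambda\in\Lambda$, the set $\Gamma\cap\M$ is excited at $\lambda$ and the vectors
\begin{align}
\label{eq:vectors}
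\eta_j(\lambda)\ \ (j\in\Gamma\cap\M),\qquad e_{j-m}\ \ (j\in\Gamma\setminus\M)
\end{align}
are linearly independent.
\end{definition}

These notions involve only the data. The data-driven index of $i\in\I$ is
\begin{framed}
\vspace{-3mm}
\begin{align}
\label{eq:index}
\hat\delta(i)\triangleq\min_{\Gamma\subseteq\I,\ i\in\Gamma}\ &|\Gamma|\\
\mathrm{s.t.}\quad&\Gamma\setminus\{i\}\text{ is cleared},\nonumber\\
&\Gamma\text{ is not cleared}.\nonumber
\end{align}
\end{framed}

\subsection{Condition for Equivalence between $\delta(i)$ and $\hat\delta(i)$}
Call $\lambda\in\bC$ \textit{regular} if $\lambda\notin\sigma(A)$ and every minor of $G$ that is not identically zero is nonzero at $\lambda$.
For each plant, all but finitely many points are regular.

\begin{thm}
\label{theorem:equivalence}
Let Assumptions \ref{assumption:system} and \ref{assumption:protected} hold, let $s\ge1$, and suppose that
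\begin{enumerate}
\item[(C1)] no admissible point of $\Lambda$ belongs to $\sigma(A)$;
\item[(C2)] every $J\subseteq\M$ with $|J|\le s$ is excited at a regular point of $\Lambda$, or at $n$ distinct points of $\Lambda$.
\end{enumerate}
Then $\hat\delta$ is exact at level $s$.
If $s\ge\min\{m,p\}$, then $\hat\delta(i)=\delta(i)$ for every $i\in\I$.
\end{thm}
\begin{pf}
Let $\col(\xi_u,\xi_y)\in\W(\lambda)$, and let $x_0,\ldots,x_L$ be the states of the corresponding trajectory.
The vectors $d_k\triangleq x_{k+1}-\lambda x_k$ satisfy $d_k=A^kd_0$ and $Cd_k=0$ for $0\le k<L$.
Since $L\ge\ell$, we get $d_0=0$, that is, $(\lambda I_n-A)x_0=B\xi_u$. Therefore
\begin{align}
\label{eq:graph}
\xi_y=G(\lambda)\xi_u\quad\text{if }\lambda\notin\sigma(A).
\end{align}
By (C1), the vectors (\ref{eq:vectors}) are thus the columns $\Gamma$ of $M(\lambda)$.
Evaluation at a point cannot increase the rank, so every cleared set is independent.

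Conversely, let $\Gamma$ be independent, and let $J\triangleq\Gamma\cap\M$ have at most $s$ elements.
If $J$ is empty, $\Gamma$ is cleared at any admissible point of $\Lambda$, and (C2) provides one.
Otherwise there is a set $I$ of $|J|$ sensors, none of them in $\Gamma$, with $\det G_{I,J}\not\equiv0$.
This minor is nonzero at every regular point.
Moreover,
\begin{align*}
\det(zI_n-A)\det G_{I,J}(z)=\det\begin{bmatrix}zI_n-A&-B_J\\C_I&0\end{bmatrix},
\end{align*}
where $B_J$ and $C_I$ consist of the selected columns and rows.
This polynomial has degree less than $n$ because $G$ is strictly proper.
Hence the minor is nonzero at one of any $n$ distinct points outside $\sigma(A)$.
Under either alternative of (C2), $\Gamma$ is cleared.

Thus ``cleared'' and ``independent'' agree for sets with at most $s$ elements, and Lemma~\ref{lemma:rank} gives exactness at level $s$.
An independent set contains at most $\min\{m,p\}$ actuators.
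For $s\ge\min\{m,p\}$ the two notions therefore agree for all sets, and $\hat\delta=\delta$, including the infinite values. \qed
\end{pf}

\begin{cor}
\label{corollary:PE}
Let Assumptions \ref{assumption:system} and \ref{assumption:protected} hold.
If $u$ is persistently exciting of order $n+L+1$ and $|\Lambda|\ge2n$, then (C1) and (C2) hold for every $s$, and $\hat\delta=\delta$.
\end{cor}
\begin{pf}
By the fundamental lemma, $\col(\xi_u,Cx)\in\W(\lambda)$ whenever $(\lambda I_n-A)x=B\xi_u$.
An eigenvector $x$ of $A$ has $Cx\ne0$ by observability, so no eigenvalue is admissible.
At each of the at least $n$ other points of $\Lambda$, the whole set $\M$ is excited. \qed
\end{pf}

If $L\ge n$ and $u$ is persistently exciting of order $n+2L$, the corollary applies with any $2L$ test points.
So $\hat\delta=\delta=\rho$ on all data covered by Theorem~1 of \citet{Shinohara2025}.
The data in the corollary still identify the plant.
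The saving over identification comes from the fact that (C2) lets different sets $J$ use different points.

\subsection{Short Experiments}
Choose \textit{blocks} $J_1,\ldots,J_F\subseteq\M$ such that every set of at most $s$ actuators lies in some block, and let $b$ be the largest block size.
Such families are known as covering designs \citep{Gordon1995}.
Give block $f$ a frequency $\omega_f\in(0,\pi)$, and put
\begin{align*}
\lambda_f\triangleq\exp(\sqrt{-1}\,\omega_f),\quad\Lambda\triangleq\{\lambda_1,\ldots,\lambda_F\}.
\end{align*}
The experiment is a single trajectory made of $b$ consecutive segments.
Segment $t$ starts at time $k_t$ and applies
\begin{align}
\label{eq:input}
u(k_t+k)=\sum_{f:\,|J_f|\ge t}\cos(\omega_fk)\,e_{j(f,t)},
\end{align}
where $j(f,t)$ is the $t$th element of $J_f$.

To specify the segment lengths, write
\begin{align*}
\psi(z)\triangleq\prod_{f=1}^F(z-\lambda_f)(z-\bar\lambda_f)=\sum_{j=0}^{2F}\psi_jz^j,
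\end{align*}
and define the windows and \textit{filtered windows} of segment $t$ by
\begin{align*}
W_{t,k}\triangleq w^{[k_t+k,\,k_t+k+L]},\quad Z_{t,k}\triangleq\sum_{j=0}^{2F}\psi_jW_{t,k+j}.
\end{align*}
The vector $Z_{t,k}$ is available once the segment has $k+L+2F+1$ samples. We consider two rules.
\begin{itemize}
\item \textit{Offline:} every segment has $L+2F+n$ samples.
\item \textit{Online:} a segment ends as soon as its newest filtered window lies in the span of all earlier filtered windows, including those of earlier segments.
\end{itemize}
In the offline rule and its length bounds, $n$ may be replaced by any known upper bound on the order. The online rule does not use $n$.

\begin{thm}
\label{theorem:short}
Let Assumptions \ref{assumption:system} and \ref{assumption:protected} hold, let $1\le s\le\min\{m,p\}$, and draw the $\omega_f$ independently and uniformly from $(0,\pi)$.
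For every plant, the following hold with probability one, for all initial states and under either rule.
\begin{enumerate}
\item[(i)] The index $\hat\delta$ is exact at level $s$. If $s=\min\{m,p\}$, then $\hat\delta(i)=\delta(i)$ for every $i\in\I$.
\item[(ii)] The data length is $N=b(L+2F+n)$ offline, and $N\le b(L+2F+1)+n$ online.
\end{enumerate}
Moreover, the blocks can be chosen so that
\begin{align}
N&\le22\,mn^{1-1/s}+4sn&&(\text{offline},\ L\le n),\label{eq:offline}\\
N&\le22\,mL^{1-1/s}+4sL+n&&(\text{online}).\label{eq:online}
\end{align}
\end{thm}
\begin{pf}
With probability one, the $\lambda_f$ are distinct and regular. We use nothing else about them.
In particular, $\psi(A)$ is invertible, (C1) holds, and every $\lambda_f$ is admissible by (\ref{eq:graph}).

Let $\cO x$ be the I/O window of length $L+1$ generated by the state $x$ and zero input. The map $\cO$ is injective.
Splitting the response to (\ref{eq:input}) into its sinusoidal and free parts gives $x_t\in\R^n$ such that
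\begin{align}
\label{eq:split}
W_{t,k}=\sum_{f:\,|J_f|\ge t}\mathrm{Re}\big(\lambda_f^kV(\lambda_f)\xi_{f,t}\big)+\cO A^kx_t,
\end{align}
where $\xi_{f,t}\triangleq\col(e_{j(f,t)},G(\lambda_f)e_{j(f,t)})$.
Consequently, $Z_{t,k}=\cO A^k\psi(A)x_t$.
Let $\X_t\subseteq\R^n$ be the subspace for which $\cO\X_t$ is spanned by the filtered windows of segments $1,\ldots,t$, with $\X_0=\{0\}$.
Then $\cO\X_t\subseteq\im\cH$.

We claim that $\X_t$ is $A$-invariant.
Offline, each segment supplies $Z_{t,0},\ldots,Z_{t,n-1}$, and the claim follows from the Cayley--Hamilton theorem.
Online, suppose that $\X_{t-1}$ is invariant and that segment $t$ ends with $Z_{t,d}$.
By the stopping rule, $\X_t$ is spanned by $\X_{t-1}$ and the vectors $A^k\psi(A)x_t$ with $k<d$, and it contains $A^d\psi(A)x_t$.
So it is invariant.
The rule also gives $d=\dim\X_t-\dim\X_{t-1}$.
The segment has $d+L+2F+1$ samples, and summing over $t$ proves the online part of (ii). The offline part is immediate.

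The invertible matrix $\psi(A)$ maps $\X_t$ onto itself, so $x_t\in\X_t$.
Hence the last term of (\ref{eq:split}) lies in $\im\cH$, and so does the sum in (\ref{eq:split}) for $k=0,\ldots,2F-1$.
The Vandermonde matrix of the $2F$ distinct points $\lambda_f,\bar\lambda_f$ is invertible.
It follows that $V(\lambda_f)\xi_{f,t}\in\im\cH$ whenever $t\le|J_f|$.
Thus $J_f$ is excited at $\lambda_f$.
The covering property gives (C2), and Theorem~\ref{theorem:equivalence} gives (i).

It remains to choose the blocks. For an integer $\bar F\ge1$, put
\begin{align*}
g\triangleq\max\{s,\lfloor s\bar F^{1/s}/\mathrm e\rfloor\}\ge s\bar F^{1/s}/(2\mathrm e).
\end{align*}
Split $\M$ into $g$ possibly empty groups of size at most $\lceil m/g\rceil$, and take as blocks all unions of $s$ groups.
If $g=s$, then $F=1$. Otherwise $F=\binom gs\le(\mathrm eg/s)^s\le\bar F$.
Also,
\begin{align*}
b\le s\lceil m/g\rceil\le2\mathrm e\,m\bar F^{-1/s}+s.
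\end{align*}
Offline, $\bar F=n$ gives $N\le4nb$. Online, $\bar F=L$ gives $N\le4Lb+n$.
Since $8\mathrm e<22$, (\ref{eq:offline}) and (\ref{eq:online}) follow. \qed
\end{pf}

\begin{rem}
Let $m=100$, $p=2$ and $n=L=1000$.
Fifty groups of two actuators give $b=4$ and $F=1225$, so $17\,800$ offline samples determine all indices.
The excitation condition of \citet{Shinohara2025} needs at least $302\,999$ samples.
Identification needs at least $90\,100$ in the worst case (Remark~\ref{remark:identification}).
\end{rem}

\begin{rem}
If $A$, $B$ and $C$ have algebraic entries, all non-regular points are algebraic.
By the Hermite--Lindemann theorem, $\lambda_f$ is transcendental when $\omega_f$ is a nonzero rational number.
Hence one fixed choice of distinct rational frequencies works for all such plants.
\end{rem}

\subsection{Computation of $\hat\delta(i)$}
If the rows of $\Pi$ span the left kernel of $\cH$, then $\W(\lambda)=\ker\Pi V(\lambda)$.
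Every test in Definition~\ref{definition:cleared} is therefore a rank test or a linear equation, and Algorithm~\ref{algorithm:index} evaluates (\ref{eq:index}).
For exactness at level $s$, the search can stop after the sets of size $s$.
The full search may take exponential time, as computing $\delta(i)$ is NP-hard even from a model \citep{Milosevic2020}.

\begin{algorithm}[t]
\caption{Computing the index $\hat\delta(i)$}
\label{algorithm:index}
\begin{algorithmic}[1]
\Statex \hspace{-6mm} \textbf{Input:} $\cH$, $\Lambda$, $\M$, $\I$, and $i$
\Statex \hspace{-6mm} \textbf{Output:} $\hat\delta(i)$
\For{all $\lambda\in\Lambda$}
\State Compute $\W(\lambda)=\ker\Pi V(\lambda)$.
\State If $\lambda$ is admissible, store each $\eta_j(\lambda)$ that exists.
\EndFor
\For{all $\Gamma\subseteq\I$ with $i\in\Gamma$, by increasing size}
\If{$\Gamma\setminus\{i\}$ is cleared and $\Gamma$ is not}
\State \textbf{return} $|\Gamma|$
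\EndIf
\EndFor
\State \textbf{return} $+\infty$
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds on the Data Length}
\label{section:lower}
In this section, we bound the data length of arbitrary methods, whether or not they use Hankel matrices or sinusoids.

\subsection{Statement}
A \textit{procedure of length $N$} draws a random seed, chooses each $u(k)$ as a Borel function of the seed and $y(0),\ldots,y(k)$, and returns a Borel function of the seed and $y(0),\ldots,y(N-1)$.
It is \textit{offline} if its inputs depend only on the seed, and \textit{deterministic} if it uses no seed.
It may know $n$ and that $x(0)=0$.

\begin{thm}
\label{theorem:lower}
Let $n\ge2m$, $2\le s\le\min\{m,p\}$ and $0\le\nu\le p$.
Suppose that, for every plant of order $n$ satisfying Assumptions \ref{assumption:system} and \ref{assumption:protected} with $L=n$, a procedure of length $N$ decides correctly with probability one whether $\min_{i\in\I}\delta(i)\le s$.
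\begin{enumerate}
\item[(i)] Then $N\ge n/2$ and $N\ge\frac18mn^{1-1/s}-\frac14sn$. In particular, $N\ge mn^{1-1/s}/(4s+8)$.
\item[(ii)] If the procedure is offline, then
\begin{align*}
N\ge\tfrac1{32}\big(mn^{1-1/s}+sn\big).
\end{align*}
\item[(iii)] If it is deterministic and returns an estimate that is exact at level $s$ for every such plant, then $N\ge\frac n4\big(\frac ms-1\big)$.
\end{enumerate}
\end{thm}

Together with Theorem~\ref{theorem:short}, this gives the optimal offline length.

\begin{cor}
Let $n\ge2m$ and $2\le s\le\min\{m,p\}$.
The least length $N^*$ of an offline procedure that is exact at level $s$ with probability one for every such plant satisfies
\begin{align*}
\frac1{32}\le\frac{N^*}{mn^{1-1/s}+sn}\le22.
\end{align*}
For $s=\min\{m,p\}$, the same bounds hold for the task of finding all indices.
\end{cor}

The proof of Theorem~\ref{theorem:lower} uses plants for which each sample is one linear measurement of an unknown polynomial row.
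Each set of $s$ actuators has one candidate attack direction.
We show that a correct procedure must probe all these directions, and then bound how many of them an input of length $N$ can probe.

\subsection{A Family of Plants}
Put $h\triangleq n-m$, so that $h\ge n/2\ge2$.
Let $\cR$ be the space of real $1\times m$ polynomial rows $r(q)$ of degree at most $h$.
Fix distinct $\alpha_1,\ldots,\alpha_m\in(0,1)$ and a real $(s-1)\times m$ matrix $S$ all of whose minors are nonzero, such as a Cauchy matrix.
For $r\in\cR$, define
\begin{align}
\label{eq:family}
G_r(z)\triangleq\begin{bmatrix}S\\r(z^{-1})\\0\end{bmatrix}\diag\Big(\frac1{z-\alpha_1},\ldots,\frac1{z-\alpha_m}\Big),
\end{align}
where the zero block has $p-s$ rows.

Each $\alpha_j$ is a simple pole of $G_r$, whose residue is nonzero exactly in column $j$.
If $\deg r=h$, the only other pole is at zero. It has order $h$ and occurs only in row $s$.
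A minimal realization of $G_r$ then has order $m+h=n$.
The residues also show that $G_r$ annihilates no nonzero constant vector, so $B$ has full column rank.
Thus $G_r$ is one of the plants in Theorem~\ref{theorem:lower} whenever $\deg r=h$.

Every nonzero vector in $\ker S$ has at least $s$ nonzero entries.
For each $J\subseteq\M$ with $|J|=s$, there is a real vector $\beta_J\in\ker S$ with support $J$, unique up to scaling.

\begin{lem}
\label{lemma:family}
If $r\beta_J\equiv0$, then $J$ is dependent for $G_r$.
If all minors of $\col(S,r)$ of order less than $s$ are nonzero polynomials, then there are no other dependent sets of size at most $s$.
\end{lem}
\begin{pf}
The diagonal factor in (\ref{eq:family}) does not affect dependence.
The kernel of the columns $J$ of $S$ is spanned by $\beta_J$, so $J$ is dependent exactly when $r\beta_J\equiv0$.
Any other set of size at most $s$ has $k<s$ actuators and omits at least $k$ of the first $s$ sensors.
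The minor formed by these actuators and $k$ such sensors is nonzero, so the set is independent. \qed
\end{pf}

Define the filtered input by $v(0)=0$ and
\begin{align*}
v(k+1)=\diag(\alpha_1,\ldots,\alpha_m)v(k)+u(k),
\end{align*}
and put $\bar v(q)\triangleq\sum_{k<N}v(k)q^k$.
All outputs except the $s$th are known functions of past inputs.
For $k<N$, we have $y_s(k)=\phi_k(r)$, where $\phi_k(r)$ is the coefficient of $q^k$ in $r(q)\bar v(q)$.
The linear functional $\phi_k$ depends only on $u(0),\ldots,u(k-1)$.

For $0\ne\beta\in\R^m$, let $\cR_\beta\triangleq\{r\in\cR:r\beta\equiv0\}$.
We call $\beta$ \textit{hidden} in a run of the procedure if no nonzero functional in $\mathrm{span}\{\phi_0,\ldots,\phi_{N-1}\}$ vanishes on $\cR_\beta$.
This is a rank condition, so it is Borel in $\beta$ and the run.

\begin{lem}
\label{lemma:hidden}
Apply a procedure as in Theorem~\ref{theorem:lower} to $G_r$, where $r$ is standard Gaussian on $\cR$ and independent of the seed.
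Then, with probability one, no $\beta_J$ is hidden.
\end{lem}
\begin{pf}
Fix $J$ and write $\beta=\beta_J$.
A run is determined by the seed and $y_s(0),\ldots,y_s(N-1)$.
Let $P$ be its law, and let $P_J$ be its law when $r$ is instead standard Gaussian on $\cR_\beta$.
In both cases $\deg r=h$ almost surely.
Every minor of $\col(S,r)$ that involves the last row is a nonzero linear function of $r\in\cR$, and so is each $r\beta_{J'}$.
By Lemmas \ref{lemma:rank} and \ref{lemma:family}, the procedure therefore answers ``no'' $P$-almost surely and ``yes'' $P_J$-almost surely.

Let $E_k$ be the event that no nonzero functional in $\mathrm{span}\{\phi_0,\ldots,\phi_k\}$ vanishes on $\cR_\beta$.
These events decrease in $k$, and both $\phi_k$ and $E_k$ are determined by the run up to time $k-1$.
Under either prior, the conditional law of $r$ given that part of the run is the prior Gaussian conditioned on the equations $\phi_j(r)=y_s(j)$, $j<k$.
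This follows by successive conditioning, since each functional is fixed before its value is observed.

On $E_k$, the functionals $\phi_0,\ldots,\phi_k$ satisfy the same linear relations on $\cR_\beta$ as on $\cR$.
If $\phi_k$ is a combination of its predecessors, then $y_s(k)$ is the same combination of the earlier observations under both laws.
Otherwise $y_s(k)$ is conditionally a nondegenerate Gaussian under both laws.
In either case the two conditional laws have the same null sets.
The seed has the same law under $P$ and $P_J$.
By induction on $k$, the two laws of the run up to time $k$, restricted to $E_k$, have the same null sets.

The event that $E_{N-1}$ occurs and the answer is ``no'' is $P_J$-null, and hence $P$-null.
Thus $P(E_{N-1})=0$. There are finitely many $J$, which completes the proof. \qed
\end{pf}

\subsection{Directions Probed by a Short Input}
For a polynomial matrix $K(q)$ with row degrees $d_t$, let $K(\infty)$ be the matrix whose $t$th row is the coefficient of $q^{d_t}$ in row $t$ of $K$.
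We use two facts from \citet{Forney1975}.
First, every subspace of $\R(q)^m$ has a \textit{minimal basis}, that is, a polynomial basis matrix with full row rank at every point of $\bP^1$.
Second, minimal bases of a subspace and of its orthogonal complement have the same sum of row degrees.

\begin{lem}
\label{lemma:K}
For every run of length $N$, there are an integer $c$ with $1\le c\le\min\{m,1+4N/n\}$ and a real $(m-c)\times m$ polynomial matrix $K$ such that:
\begin{enumerate}
\item[(i)] $K\bar v\equiv0$, the row degrees of $K$ are at most $D\triangleq\lfloor h/2\rfloor$ and sum to at most $N$, and $\dim\ker K(\lambda)=c$ for all $\lambda\in\bP^1$;
\item[(ii)] every nonzero $\beta\in\R^m$ that is not hidden lies in $\ker K(\lambda)$ for some $\lambda\in\bP^1$.
\end{enumerate}
\end{lem}
\begin{pf}
Take a minimal basis of the rows that annihilate $\bar v$, using $e_1$ in place of $\bar v$ if $\bar v\equiv0$.
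It has $m-1$ rows.
Dividing $\bar v$ by the greatest common divisor of its entries gives a minimal basis of the complement, so the row degrees sum to at most $N$.
Delete the rows of degree at least $D+1$.
Since $D+1>n/4$, at most $4N/n$ rows are deleted.
The remaining matrix $K$ satisfies (i).

For (ii), suppose that $K(\lambda)\beta\ne0$ for all $\lambda\in\bP^1$. We show that $\beta$ is hidden.
Let $\mathcal K$ be the real span of the rows $q^jK_t(q)$ with $0\le j\le D-d_t$, where $K_t$ is row $t$ of $K$.
Its members have degree at most $D$ and annihilate $\bar v$.
Since $K(\infty)\beta\ne0$, there is $\Delta_1\in\mathcal K$ such that $g_1\triangleq\Delta_1\beta$ has degree exactly $D$.
For each root $\lambda$ of $g_1$, the rows $\Delta\in\mathcal K$ with $\Delta(\lambda)\beta=0$ form a proper subspace.
Choose $\Delta_2$ outside these finitely many subspaces. Then $g_2\triangleq\Delta_2\beta$ is coprime to $g_1$.

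Given $r\in\cR$, write $r\beta=\theta_1g_1+\theta_2g_2$ with real polynomials $\theta_1,\theta_2$ and $\deg\theta_2<D$.
As $2D\le h$, this forces $\deg\theta_1\le h-D$.
So $\Delta\triangleq\theta_1\Delta_1+\theta_2\Delta_2$ belongs to $\cR$, annihilates $\bar v$, and satisfies $r-\Delta\in\cR_\beta$.
If $\phi\in\mathrm{span}\{\phi_0,\ldots,\phi_{N-1}\}$ vanishes on $\cR_\beta$, then $\phi(r)=\phi(\Delta)=0$.
Since $r$ was arbitrary, $\phi=0$. \qed
\end{pf}

We also need a counting bound, which follows from the standard deletion--contraction argument.

\begin{lem}
\label{lemma:count}
Let $\mathcal V\subseteq\bC^m$ be a subspace of dimension $k$ whose nonzero vectors have at least $s\ge1$ nonzero entries.
Then at most $\binom{k+s-1}{s}$ sets of size $s$ are supports of vectors in $\mathcal V$.
\end{lem}
\begin{pf}
We use induction on $k+s$. The cases $k=0$ and $s=1$ are clear.
Otherwise, choose a coordinate $j$ that is not identically zero on $\mathcal V$.
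The supports avoiding $j$ come from a subspace of dimension $k-1$, so there are at most $\binom{k+s-2}{s}$ of them.
Deleting coordinate $j$ gives a space of dimension $k$ whose nonzero vectors have at least $s-1$ nonzero entries.
Hence at most $\binom{k+s-2}{s-1}$ of the supports contain $j$.
Adding the two bounds proves the claim. \qed
\end{pf}

\subsection{Proof of Theorem~\ref{theorem:lower}}
\begin{pf}
\textit{Part (i).}
Take $r=q^h\gamma$ with a nonzero constant row $\gamma$.
Then $y_s(k)=0$ for $k\le h$.
By Lemma~\ref{lemma:family}, the correct answer is ``no'' for generic $\gamma$ and ``yes'' if $\gamma\beta_J=0$ for some $J$.
Hence $N>h\ge n/2$.

By Lemma~\ref{lemma:hidden}, there is a run in which no $\beta_J$ is hidden.
Take $K$ and $c$ from Lemma~\ref{lemma:K} for this run, and put
\begin{align*}
\tau\triangleq s+4N/n,\quad\text{so that}\quad c+s-1\le\tau,\quad N\le n\tau.
\end{align*}
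We show that
\begin{align}
\label{eq:goal}
m\le2n^{1/s}\tau.
\end{align}
This is clear if $m\le\tau$, so assume $m>\tau$. Then $m-c\ge s$.

Choose a set $Q$ of $m-c$ columns for which the square submatrix $K_Q$ has $\det K_Q\not\equiv0$.
Put $k_\lambda\triangleq\dim\ker K_Q(\lambda)$.
This kernel embeds in $\ker K(\lambda)$, so $k_\lambda\le c$.
Homogenize each row of $K_Q$ to the degree of the corresponding row of $K$.
The determinant becomes a nonzero binary form of degree at most $N$, and it vanishes to order at least $k_\lambda$ at each $\lambda\in\bP^1$.
Therefore
\begin{align}
\label{eq:corank}
\sum_{\lambda\in\bP^1}k_\lambda\le N.
\end{align}
By Lemma~\ref{lemma:K}(ii), each of the $\binom{m-c}{s}$ vectors $\beta_J$ with $J\subseteq Q$ lies in some $\ker K_Q(\lambda)$, regarded as a subspace of $\bC^m$.
Applying Lemma~\ref{lemma:count} to the intersections of these kernels with $\ker S$ gives
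\begin{align*}
\binom{m-c}{s}\le\sum_{\lambda\in\bP^1}\binom{k_\lambda+s-1}{s}.
\end{align*}
Multiplying by $s!$ and using $k_\lambda\le c$ and (\ref{eq:corank}), we obtain
\begin{align*}
(m-\tau)^s&\le(m-c-s+1)^s\\
&\le\sum_{\lambda\in\bP^1}k_\lambda(c+s-1)^{s-1}\le N\tau^{s-1}\le n\tau^s.
\end{align*}
Thus $m\le(1+n^{1/s})\tau$, which proves (\ref{eq:goal}).
Rearranging (\ref{eq:goal}) gives
\begin{align}
\label{eq:adaptive}
mn^{1-1/s}\le8N+2sn.
\end{align}
Since $n\le2N$, the right-hand side is at most $(4s+8)N$.

\textit{Part (ii).}
For an offline procedure, the functionals $\phi_k$ depend only on the seed, and not on $r$ or $S$.
Suppose that $N<(s-2)n/4$. Then $c\le s-2$ in every run.
Fix $J$ with $|J|=s$, and let $\bP^{s-1}$ be the projective space of complex vectors supported in $J$.
For a fixed seed, the algebraic set
\begin{align*}
\{(\lambda,[\beta])\in\bP^1\times\bP^{s-1}:K(\lambda)\beta=0\}
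\end{align*}
has fibers of dimension at most $c-1$ over $\bP^1$.
Its dimension is thus at most $s-2$, and its projection to $\bP^{s-1}$ is a proper algebraic subset.
By Lemma~\ref{lemma:K}(ii), almost every real $\beta$ supported in $J$ is hidden.
By Fubini's theorem, some $\beta$ with support exactly $J$ is hidden for almost every seed.
Rescale the columns of $S$ so that $S\beta=0$.
All minors of $S$ remain nonzero, and we may take $\beta_J=\beta$. This contradicts Lemma~\ref{lemma:hidden}.

Hence $N\ge\max\{n/2,(s-2)n/4\}\ge sn/8$.
With (\ref{eq:adaptive}), this gives $mn^{1-1/s}+sn\le8N+3sn\le32N$.

\textit{Part (iii).}
Choose a real row $\gamma$ such that all minors of $\col(S,\gamma S)$ of order less than $s$ are nonzero.
A generic $\gamma$ works: such a minor involving the last row is linear in $\gamma$, and it is nonzero when $\gamma$ selects a row of $S$ that the minor does not use.
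Put $r_0\triangleq q^h\gamma S$.
Then $r_0\beta_J\equiv0$ for all $J$, so every actuator of $G_{r_0}$ has index $s$ by Lemmas \ref{lemma:rank} and \ref{lemma:family}.
Run the procedure on $G_{r_0}$, and take $K$ and $c$ from Lemma~\ref{lemma:K}.

Suppose that some actuator $i$ satisfies $K\beta_J\not\equiv0$ for all $J\ni i$.
For a generic constant row $\theta$, the row $r\triangleq r_0+\theta K$ has degree $h$, all minors of $\col(S,r)$ of order less than $s$ are nonzero, and $r\beta_J\not\equiv0$ for all $J\ni i$.
So $\delta(i)>s$ for $G_r$.
But $K\bar v\equiv0$, so by induction on time the procedure produces the same run on $G_r$ as on $G_{r_0}$.
This contradicts exactness at level $s$.

Hence the sets $J$ with $K\beta_J\equiv0$ cover $\M$.
Among the corresponding vectors $\beta_J$, choose a basis of their span.
The supports of this basis also cover $\M$, so it has at least $m/s$ elements.
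They all lie in $\ker K(0)$, and therefore $m/s\le c\le1+4N/n$. \qed
\end{pf}

\begin{rem}
\label{remark:identification}
If $N<\dim\cR$, the conditional law of a Gaussian $r$ given the run has no atoms.
For $n\ge2m$ and $m,p\ge2$, identifying every plant with probability one therefore needs $N\ge m(n-m+1)>mn/2$, even with a randomized online procedure.
The length (\ref{eq:offline}) is smaller by a factor of order $\min\{n^{1/s},m/s\}$.
This factor is unbounded for fixed $s$ as $m$ grows. It is bounded when $s$ is at least of order $\log n$ or of order $m$.
\end{rem}

\section{Conclusion}
\label{section:conclusion}
We gave a data-driven security index that is exact under a covering condition weaker than the persistency of excitation required previously.
For noise-free data, $n\ge2m$ and $2\le s\le\min\{m,p\}$, finding all indices up to $s$ offline with probability one takes $\Theta(mn^{1-1/s}+sn)$ samples, and the case $s=\min\{m,p\}$ yields all indices.
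For online experiments, our upper and lower bounds agree in order for fixed $s$ but can differ by a factor of order $s$.
The results rely on exact rank tests. The conditioning of the short experiments, and the number of samples needed under noise, remain open.

\end{document}
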